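# The limit of fast local search for single row facility layout

Claude

*Autonomous unpublished manuscript*

**Keywords:** Combinatorial optimization; Single row facility layout; Local search; Very large-scale neighborhoods; Extended formulations

## Abstract

The single row facility layout problem (SRFLP) asks for an ordering of $n$ facilities on a line that minimizes the flow-weighted sum of distances. Its insertion and interchange neighborhoods can be explored in $O(n^2)$ time. We determine how large a neighborhood can be if it is to be explored exactly in a given time. We consider all neighborhoods that do not depend on the numerical data of the instance.

For $n^2\le T\le 2^n$, a neighborhood of at least $(\frac1{16}\log_2T)^n$ layouts can be explored in time $O(T)$. Under the non-uniform Exponential Time Hypothesis, no neighborhood explored in time $T$ has more than $(O(\log T))^n$ layouts, even if all lengths are equal. Under this hypothesis, the largest polynomially searchable neighborhoods therefore have size $(\Theta(\log n))^n$, and quadratic time already reaches this order. The same threshold holds unconditionally for linear programs of polynomial size. If one facility may be longer than the others, the conditional bound also holds for merely testing local optimality. The proofs rest on a new shattering theorem for sets of permutations.

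## 1. Introduction

A local search algorithm compares its current solution with a set of alternatives, and its designer must balance the size of this set against the time needed to examine it. We study this balance for the *single row facility layout problem* (SRFLP). There are $n$ facilities with positive integer lengths $L_1,\dots,L_n$ and nonnegative integer flows $w_{rs}=w_{sr}$. A clearance $\gamma_{rs}\ge0$ is left between $r$ and $s$ when $s$ directly follows $r$. The problem is

$$\min_{p\in\Pi}F(p)=\sum_{r<s}w_{rs}\,d_{rs}(p),\tag{1}$$

where $\Pi$ is the set of permutations, or *layouts*, of the facilities, and $d_{rs}(p)$ is the distance between the centers of $r$ and $s$ in $p$. With unit lengths and zero clearances, (1) is the weighted minimum linear arrangement problem. The model has been used for rooms along a corridor (Simmons, 1969) and for machines served by a guided vehicle (Heragu & Kusiak, 1988).

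Large instances are solved by heuristics, many of which depend on a neighborhood exploration (NE) procedure. Kothari and Ghosh (2013) explored the insertion and interchange neighborhoods in $O(n^3)$ time. Palubeckis (2015) reduced this to $O(n^2)$ by writing $F$ in terms of cuts, and argued that a faster procedure should not be expected, since $F$ has quadratically many terms. This leaves the complementary question open. If an iteration is given quadratic time, or any other amount of time, how many layouts can it cover?

The answer need not be close to the running time. For the traveling salesman problem, one assignment problem finds the best of $\lfloor n/2\rfloor!$ tours. Deineko and Woeginger (2000) and Ahuja, Ergun, Orlin, and Punnen (2002) survey many constructions of this type. For linear arrangement, Bar-Yehuda, Even, Feldman, and Naor (2001) optimize in polynomial time over the $2^{n-1}$ orientations of a balanced tree. For the SRFLP, Pammer and Sinnl (2025) improved many best known solutions by reordering windows of consecutive facilities optimally.

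The negative results known to us concern particular neighborhoods. Deineko and Woeginger (2000) proved several natural ones to be NP-hard for the quadratic assignment problem. The work closest to ours is that of Bampis, Escoffier, Fotakis, Patsilinakos, and Xefteris (2025). For linear arrangement and related problems, they consider the permutations that keep each element near a prescribed position. A displacement of $O(\log n)$ can be handled in polynomial time, while a displacement of $\omega(\log n)$ cannot, under the Exponential Time Hypothesis. Such a result does not exclude a much larger tractable neighborhood of a different shape, for example one based on assignments.

The purpose of this paper is to settle the question for all shapes at once. The only restriction is that the neighborhood is chosen without looking at the lengths, flows or clearances. We prove the following, with logarithms to base 2.

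1. Under the non-uniform Exponential Time Hypothesis, the largest neighborhoods that can be explored in time $O(T)$, where $n^2\le T\le2^n$, have $(\Theta(\log T))^n$ layouts. The limit holds already for unit lengths (Theorems 1 and 3).
2. Without any hypothesis, every exact linear programming formulation of a neighborhood of $K^n$ layouts has $2^{\Omega(K)}$ inequalities, again for unit lengths. For $1\le K\le n/4$, some neighborhood of at least this size needs at most $n16^K$ (Theorem 4).
3. With one long facility allowed, the conditional limit holds even for deciding whether the current layout is locally optimal. The same hypothesis implies that the layouts of a polynomially searchable neighborhood induce only $n^{O(\log n)}$ different cuts (Theorem 5 and Corollary 1).

The algorithmic half of these statements is a standard dynamic program. The contribution lies in the lower bounds and in the combinatorial theorem behind them (Theorem 2): any $K^n$ layouts contain $\Omega(K)$ facilities that jump independently over one common point, each between two fixed positions.

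This theorem belongs to the family of shattering lemmas of Sauer (1972), Shelah (1972) and Natarajan (1989), but those lemmas do not give a common point. Nor is it implied by the bounds of Raz (2000) and Cibulka and Kynčl (2012), which concern a fixed number of elements appearing in all relative orders. Our counting argument adapts the induction of Pajor (1985), as developed by Alon, Ben-David, Cesa-Bianchi, and Haussler (1997) and Mendelson and Vershynin (2003). The use of shattering to prove that every large set of solutions is hard to optimize over goes back at least to Papadimitriou, Schapira, and Singer (2008), in mechanism design.

Section 2 fixes the model. Section 3 gives the algorithm, and Section 4 the shattering theorem. Sections 5 and 6 contain the lower bounds, and Section 7 concludes. The main counting estimate is proved in Appendix A.

## 2. Preliminaries

We write $p(m)$ for the facility in position $m$, and $x_r=p^{-1}(r)$ for the position of facility $r$. A *neighborhood* assigns to every $n$ and every $p\in\Pi$ a set $N(p)\subseteq\Pi$ containing $p$. The assignment is arbitrary, except that it does not depend on the numerical data. An *NE procedure* receives an instance and a layout $p$, and returns a cheapest member of $N(p)$.

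For a set $V$ of facilities, let $c(V)=\sum_{r\in V,\,s\notin V}w_{rs}$. Put $V_m=\{p(1),\dots,p(m)\}$ and $\lambda_r=L_r/2$. Proposition 1 of Palubeckis (2015) states that

$$F(p)=\sum_{m=1}^{n-1}c(V_m)\bigl(\lambda_{p(m)}+\lambda_{p(m+1)}+\gamma_{p(m)p(m+1)}\bigr).\tag{2}$$

Thus $F(p)$ is the length of a path through the *states* $(V_m,p(m))$, where an arc from $(V,r)$ to $(V\cup\{s\},s)$ has length $c(V)(\lambda_r+\lambda_s+\gamma_{rs})$.

All our lower bounds use zero clearances. They rely on two identities, the first of which is well known (see Amaral & Letchford, 2013).

**Proposition 1.** *Suppose that the clearances are zero. Every layout satisfies*

$$\sum_{r<s}L_rL_sd_{rs}=\frac16\Bigl(\bigl(\textstyle\sum_rL_r\bigr)^3-\sum_rL_r^3\Bigr).\tag{3}$$

*If, in addition, all lengths are 1, then for every facility $r$,*

$$\sigma_r:=\sum_{s\ne r}d_{rs}=x_r^2-(n+1)x_r+\frac{n(n+1)}2.\tag{4}$$

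**Proof.** Integrate $\eta-\xi$ over all pairs of points $\xi<\eta$ of the row. The result is $(\sum_rL_r)^3/6$. Pairs within facility $r$ contribute $L_r^3/6$, and pairs in different facilities $r,s$ contribute $L_rL_sd_{rs}$. This gives (3). For (4), expand $\sigma_r=\binom{x_r}2+\binom{n-x_r+1}2$. □

By (3), adding $\mu L_rL_s$ to every flow $w_{rs}$ changes $F$ by a constant. Hence any integer linear combination of distances, with coefficients of either sign, equals an SRFLP objective up to a known constant. This transformation preserves polynomial bounds on the data.

Our algorithms are measured in arithmetic operations. The lower bounds apply to any standard machine model that Boolean circuits simulate with polynomial overhead. Algorithms may take advice. They may also be randomized with bounded error, since repetition and fixing the random bits give a deterministic circuit (Adleman, 1978). Data are called *small* if they are integers bounded by $n^{c_0}$, where $c_0$ is an absolute constant large enough for the constructions below.

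We use the following non-uniform form of the Exponential Time Hypothesis.

**ETH.** *There is $\delta_0>0$ such that, for all sufficiently large $h$, every circuit deciding 3-SAT on $h$ variables has size at least $2^{\delta_0h}$.*

By the sparsification lemma of Impagliazzo, Paturi, and Zane (2001) and the usual reduction, ETH gives constants $\delta>0$ and $k_0$ with the following property. For $k\ge k_0$, every circuit computing the independence number $\alpha(G)$ of $k$-vertex graphs has size at least $2^{\delta k}$.

## 3. Block-based local search

We begin with the positive result. It applies the dynamic program of Picard and Queyranne (1981) within short blocks. Balas and Simonetti (2001) and Bampis et al. (2025) use restrictions of the same kind.

Let $1\le b\le n$. Cut $p$ into consecutive blocks $B_1,B_2,\dots$ of $b$ facilities each, the last block being possibly shorter. Let $N_b(p)$ be the set of layouts obtained by reordering each block arbitrarily.

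**Proposition 2.** *We have $|N_b(p)|\ge(b/4)^n$. For arbitrary lengths, flows and clearances, a cheapest member of $N_b(p)$ can be found in $O(n^2+nb2^b)$ operations.*

**Proof.** Let $\ell\in\{1,\dots,b\}$ be the size of the last block. Since $h!\ge(h/e)^h$ and $(\ell/b)^\ell\ge e^{-b/e}$,

$$|N_b(p)|\ge(b/e)^n(\ell/b)^\ell\ge\bigl(b/e^{1+1/e}\bigr)^n\ge(b/4)^n.$$

The states of these layouts are the pairs $(B_1\cup\dots\cup B_{i-1}\cup S,\,r)$ with $r\in S\subseteq B_i$. There are at most $n2^b$ of them. A state $(V,r)$ has at most $b$ outgoing arcs, one for each unused facility of the first block not contained in $V$. The paths from $|V|=1$ to $|V|=n$ correspond exactly to the members of $N_b(p)$.

In $O(n^2)$ time, compute the total flow of each facility and its flow to all earlier blocks. Then each value

$$c(V\cup\{s\})=c(V)+\sum_{r\ne s}w_{rs}-2\sum_{r\in V}w_{rs}$$

takes $O(b)$ operations and is computed once per set. By (2), a shortest path in this acyclic network gives the required layout. □

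**Theorem 1.** *For $n^2\le T\le2^n$, there is a neighborhood with $|N(p)|\ge(\frac1{16}\log T)^n$ for all $p$ that contains all insertion and interchange moves and can be explored in $O(T)$ operations.*

**Proof.** Take $b=\lceil\frac14\log T\rceil$. Then $nb2^b\le\sqrt T\,4^b\le4T$. Run the algorithm of Proposition 2 and the $O(n^2)$ insertion and interchange procedures of Palubeckis (2015), and return the best layout found. □

## 4. Switches in large neighborhoods

We now identify a structure that every large set of layouts must contain.

Let $N\subseteq\Pi$ and $k\ge1$. A *$k$-switch* in $N$ consists of distinct facilities $a,z,z',r_1,\dots,r_k$, a position $\theta$, and positions $u_i<\theta$ and $v_i>\theta+1$, $i=1,\dots,k$, with the following property. For every $y\in\{0,1\}^k$, some layout in $N$ satisfies

$$x_a=1,\qquad x_z=\theta,\qquad x_{z'}=\theta+1,\qquad x_{r_i}=\begin{cases}u_i&\text{if }y_i=0,\\ v_i&\text{if }y_i=1,\end{cases}\quad i=1,\dots,k.\tag{5}$$

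Nothing is required of the remaining facilities. If $a$ and the condition on it are omitted, the switch is called *unanchored*.

**Example 1.** The layouts $(1,2,3,4,5,6,7)$, $(1,6,3,4,5,2,7)$, $(1,2,7,4,5,6,3)$ and $(1,6,7,4,5,2,3)$ form a 2-switch with $a=1$, $z=4$, $z'=5$, $r_1=2$ and $r_2=3$. With unit lengths,

$$d_{23}=1+2y_1+4y_2-6y_1y_2.$$

The product term appears because both facilities cross the same point. By contrast, $N_2(p)$ offers $\lfloor n/2\rfloor$ independent binary choices but contains no switch, and these choices do not interact.

**Theorem 2.** *Every set of at least $(2^{14}k)^n$ layouts contains a $k$-switch.*

The dependence on $k$ is optimal up to the constant. For $k\le n$, the set $N_k(p)$ has at least $(k/4)^n$ members. It has no $k$-switch, because $z,z',r_1,\dots,r_k$ would have to lie in one block.

The proof halves the row repeatedly. Fix $k\le n$ and a nonempty set $N$ with no unanchored $k$-switch. Choose a real number $\kappa\in[k,2k)$ and an integer $J\ge0$ with $n=\kappa2^J$.

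A *fragment family* on an interval $I$ of positions is a nonempty set $H$ of bijections from one fixed set of facilities onto $I$, each of which extends to the position map of a layout in $N$. A facility is *mobile* in $H$ if it does not have the same position in all members of $H$. Let $t(H)$ be the number of mobile facilities, and define the *weight* of $H$ as

$$\nu(H)=|H|\,\kappa^{-t(H)}.$$

Let $D_j$ be the largest weight of a fragment family on an interval of at most $\kappa2^j$ positions. The empty interval carries one family, of weight 1, so $D_j\ge1$. Since $|H|\le|I|^{t(H)}$ and $t(H)\le|I|$, we have

$$\log D_j\le j\,\kappa2^j.\tag{6}$$

The next estimate, proved in Appendix A, is the core of the argument. Its error term depends on the length of the interval only through the ratio $2^j$. This is what prevents the loss of a factor growing with $k$ or $n$ in Theorem 2.

**Proposition 3.** *For $j\ge1$,*

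$$\log D_j\le2\log D_{j-1}+\kappa\,(10j^2+16j+8).\tag{7}$$

**Proof of Theorem 2.** First let $N$ be as above, and put $\eta_j=(\log D_j)/(\kappa2^j)$. By (6), $\eta_j\le j$. By (7), $\eta_j\le\eta_{j-1}+(10j^2+16j+8)2^{-j}$. Using the first bound up to $j=10$ and the second thereafter, we get

$$\eta_J\le10+\sum_{j\ge11}\frac{10j^2+16j+8}{2^j}=10+\frac{1660}{1024}<12.$$

The set $N$ is itself a fragment family on all $n$ positions. Therefore

$$|N|\le\kappa^nD_J<(2^{13}k)^n.\tag{8}$$

Now take any set of at least $(2^{14}k)^n$ layouts. Necessarily $k\le n$. At least a fraction $1/n\ge2^{-n}$ of the layouts have the same first facility $a$. By (8), these layouts contain an unanchored $k$-switch. Facility $a$ differs from $z$ and $z'$ because $\theta>u_1\ge1$, and from each $r_i$ because $r_i$ takes two positions. Adding $a$ gives a $k$-switch. □

## 5. Lower bounds for neighborhood exploration

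In this section all lengths are 1 and all clearances are zero, so that $d_{rs}=|x_r-x_s|$.

### 5.1. Enforcing a switch by flows

A neighborhood contains many layouts other than those in (5), and we have no control over them. We must therefore exclude them through the objective function. Identity (4) makes this possible, because it expresses the square of a position linearly in the distances.

A *form* is an affine function of the distances whose coefficients are integers or half-integers. Fix a $k$-switch. For $r\ne a$, define

$$X_r=1+d_{ar},\qquad Q_r=\sigma_r+(n+1)X_r-\frac{n(n+1)}2.$$

For $i=1,\dots,k$, define

$$Y_i=\frac{1+d_{r_iz}-d_{r_iz'}}2,\qquad Z_i=\frac{d_{r_iz}+X_{r_i}-\theta}2+\theta Y_i.$$

We use three penalty forms,

$$\begin{aligned}
P_0&=\frac{n(n-1)}2-\sigma_a,\\
P_1&=Q_z-2\theta X_z+\theta^2+Q_{z'}-2(\theta+1)X_{z'}+(\theta+1)^2,\\
P_2&=\sum_{i=1}^k\Bigl(Q_{r_i}-2u_iX_{r_i}+u_i^2-2(v_i-u_i)Z_i+(v_i^2-u_i^2)Y_i\Bigr),
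\end{aligned}$$

and, for $i<j$, the form

$$E_{ij}=|u_i-u_j|(1-Y_i-Y_j)+(v_i-u_j)Y_i+(v_j-u_i)Y_j-d_{r_ir_j}.$$

**Proposition 4.** *Every layout has $P_0\ge0$. If $P_0=0$, then $P_1\ge0$. If $P_0=P_1=0$, then $P_2\ge0$. All three forms vanish exactly when the layout or its reverse satisfies (5) for some $y$. In that case*

$$Y_i=y_i,\qquad E_{ij}=\omega_{ij}y_iy_j,\qquad\text{where }\ \omega_{ij}=2\bigl(\min(v_i,v_j)-\max(u_i,u_j)\bigr)\ge6.\tag{9}$$

**Proof.** By (4), $P_0=(x_a-1)(n-x_a)$. This is nonnegative and vanishes exactly when $a$ is at an end of the row.

Suppose that $P_0=0$. Reversal preserves distances, so we may assume $x_a=1$. Then $X_r=x_r$ and, by (4), $Q_r=x_r^2$. Hence

$$P_1=(x_z-\theta)^2+(x_{z'}-\theta-1)^2.$$

Suppose that also $P_1=0$. If $x_{r_i}<\theta$, then $Y_i=Z_i=0$, and the $i$th term of $P_2$ is $(x_{r_i}-u_i)^2$. If $x_{r_i}>\theta+1$, then $Y_i=1$ and $Z_i=x_{r_i}$, and the term is $(x_{r_i}-v_i)^2$. This proves all assertions about $P_0,P_1,P_2$ and $Y_i$.

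Finally, under (5), substitution gives $E_{ij}=0$ for $(y_i,y_j)=(0,0),(1,0),(0,1)$. For $y_i=y_j=1$ it gives

$$E_{ij}=v_i+v_j-|v_i-v_j|-\bigl(u_i+u_j+|u_i-u_j|\bigr)=\omega_{ij}.\qquad\square$$

### 5.2. Running time

**Theorem 3.** *Assume ETH. There is a constant $c$ with the following property. Suppose that an algorithm runs in time $T(n)\ge n^2$ and, on all instances with unit lengths, zero clearances and small flows, returns a layout at least as good as every member of $N(p)$. Then, for all sufficiently large $n$ and all $p$,*

$$|N(p)|\le\bigl(c\log T(n)\bigr)^n.$$

The algorithm is not required to return a member of $N(p)$. The theorem thus covers every NE procedure, and also every method that searches a more convenient superset.

**Proof.** Fix $n$ and $p$. Write $|N(p)|=K^n$, and let $k=\lfloor K/2^{14}\rfloor$. If $k<\max(k_0,1)$, then $K$ is bounded by a constant and we are done. Otherwise, fix a $k$-switch in $N(p)$, which exists by Theorem 2.

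Given a graph $G$ on $\{1,\dots,k\}$, define

$$P_3=\sum_{ij\in G,\ i<j}E_{ij}-\sum_{i=1}^kY_i.$$

On layouts with $P_0=P_1=P_2=0$, this equals $\sum_{ij\in G}\omega_{ij}y_iy_j-\sum_iy_i$ by (9). If an edge has $y_i=y_j=1$, resetting one of these variables to zero lowers the value. The minimum over $y\in\{0,1\}^k$ is therefore $-\alpha(G)$.

The forms $2P_0,\dots,2P_3$ have integer coefficients and take integer values. Their absolute values are at most some integer $A=n^{O(1)}$ that does not depend on $G$. Put $M=2A+1$ and

$$\Psi=2\bigl(M^3P_0+M^2P_1+MP_2+P_3\bigr).$$

Since $2A(1+M+\dots+M^{i-1})<M^i$, minimizing $\Psi$ is the same as minimizing $(P_0,P_1,P_2,P_3)$ lexicographically. By Proposition 4, the minimum of $\Psi$ over all of $\Pi$ is $-2\alpha(G)$. By the definition of a switch, it is attained in $N(p)$.

Use (3) to turn $\Psi$ into an instance with small nonnegative flows, and run the algorithm. The returned layout has $\Psi=-2\alpha(G)$. With $p$ and the switch hard-wired, we obtain a circuit of size $T(n)^{O(1)}$ that computes $\alpha(G)$ for all $k$-vertex graphs. Hence $\delta k\le O(\log T(n))$, and so $K=O(\log T(n))$. □

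Theorems 1 and 3 together give the size $(\Theta(\log T))^n$ announced in the introduction. In particular, under ETH, passing from quadratic time to any fixed polynomial time gains at most a constant factor in the base $\log n$.

A weaker hypothesis already excludes neighborhoods of factorial size. If $|N(p)|\ge n^{\varepsilon n}$ for a fixed $\varepsilon>0$ and all large $n$, then $k=\Omega(n^\varepsilon)$ in the proof above. A polynomial NE procedure would then imply $\mathrm{NP}\subseteq\mathrm{P/poly}$.

### 5.3. Linear programming formulations

For $N\subseteq\Pi$, let $\mathcal P(N)$ be the convex hull of the distance vectors $(d_{rs}(p))_{r<s}$, $p\in N$. The *extension complexity* $\operatorname{xc}(\mathcal P)$ is the least number of inequalities in a linear system whose solution set maps affinely onto $\mathcal P$. Equations are not counted. This measure covers, for example, exact shortest path and assignment models of a neighborhood in which the network is fixed and the costs are linear in the flows.

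We use the theorem of Kaibel and Weltge (2015) that the correlation polytope

$$\mathrm{COR}(k)=\operatorname{conv}\{(y_iy_j)_{i\le j}:y\in\{0,1\}^k\}$$

has extension complexity at least $1.5^k$.

**Theorem 4.** *Let all lengths be 1 and all clearances zero.*

*(i) If $K\ge2^{14}$ and $|N|\ge K^n$, then $\operatorname{xc}(\mathcal P(N))\ge1.5^{\lfloor K/2^{14}\rfloor}$.*

*(ii) If $1\le K\le n/4$, there is a set $N$ with $|N|\ge K^n$ and $\operatorname{xc}(\mathcal P(N))\le n16^K$.*

**Proof.** (i) Take a $k$-switch with $k=\lfloor K/2^{14}\rfloor$. By Proposition 4, imposing $P_0=0$, then $P_1=0$, and then $P_2=0$ defines a face of $\mathcal P(N)$. By (5) and (9), the affine map with coordinates $Y_i$ and $E_{ij}/\omega_{ij}$ sends this face onto $\mathrm{COR}(k)$. Extension complexity does not increase under taking faces or affine images.

(ii) Take $N=N_b(p)$ with $b=\lceil4K\rceil$, so that $|N|\ge K^n$. Form the acyclic network whose nodes are the prefix sets of these layouts and whose arcs add one facility. It has at most $n2^{b-1}\le n16^K$ arcs. Its paths from the empty set to the full set are the members of $N$. The distance $d_{rs}$ is the number of nodes on the path that contain exactly one of $r$ and $s$. Thus $\mathcal P(N)$ is a linear image of the unit flow polytope of the network, which needs one inequality per arc. □

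## 6. Testing local optimality

A first-improvement algorithm does not need the best neighbor. It needs only some improving neighbor, or the information that none exists. We show that this weaker task has the same limit once a single facility may be long. The argument also gives a bound for each individual neighborhood.

A facility $z$ *splits* a set $S$ of other facilities in $N$ if, for every $S'\subseteq S$, some layout in $N$ places $S'$ to the left of $z$ and $S\setminus S'$ to its right. Let $\rho(N)$ be the largest size of a set split by some facility. A $k$-switch gives $\rho(N)\ge k$, so Theorem 2 yields

$$|N|<\bigl(2^{14}(\rho(N)+1)\bigr)^n.\tag{10}$$

**Theorem 5.** *Let $N=N(p)$ and $\rho=\rho(N)$.*

*(i) The layouts of $N$ have at most $n^{\rho+1}$ different states. Given a table of size $n^{\rho+O(1)}$ that depends only on $N$, a layout at least as good as every member of $N$ can be found in $n^{\rho+O(1)}$ operations, for arbitrary data.*

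*(ii) Assume ETH. Suppose that an algorithm running in time $T(n)\ge n^2$ distinguishes the case where $p$ is globally optimal from the case where some member of $N$ is cheaper than $p$. Then $\rho=O(\log T(n))$. This holds even if the algorithm works only for small data, zero clearances, and all lengths but one equal to 1.*

**Proof.** (i) The lemma of Sauer (1972) and Shelah (1972) states that a family of subsets of an $h$-element set that shatters no set of size $\rho+1$ has at most $\sum_{i\le\rho}\binom hi$ members. Here a set is shattered if all its subsets arise as intersections with members of the family. Apply the lemma to the sets of facilities preceding a fixed facility $r$. It shows that at most $\sum_{i\le\rho}\binom{n-1}i\le n^\rho$ states have last facility $r$.

Let the table list the states and arcs used by members of $N$. Every path from a one-element state to a full state is a layout, and every member of $N$ is such a path. By (2), a shortest path gives the required layout.

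(ii) We may assume that $k=\lfloor(\rho-3)/2\rfloor\ge\max(k_0,1)$. Take $2k+3$ facilities split by a facility $z$, and name them, in the order in which they appear in $p$,

$$a,\ s,\ g_1,\ h_1,\ \dots,\ g_k,\ h_k,\ s'.$$

Give $z$ length $3n^4$ and all other facilities length 1. For three facilities, define

$$[r,r',r'']=\tfrac12\bigl(d_{rr'}+d_{r'r''}-d_{rr''}\bigr).$$

This is the total length of the set of points that separate the center of $r'$ from both other centers. It is zero when $r'$ lies between $r$ and $r''$.

Given a graph $G$ on $\{1,\dots,k\}$ and an integer $1\le\ell\le k$, put

$$\Psi=\sum_i[a,g_i,s']+\ell\Bigl(\sum_i[a,s,h_i]+\sum_{ij\in G,\ i<j}[g_i,h_i,g_j]-[a,s,s']\Bigr).$$

Every triple here is listed in the order of $p$, so $\Psi(p)=0$.

Consider any layout and a point $\xi$ of the row that is not a center. Put $y_r=1$ if $\xi$ separates the centers of $r$ and $a$, and $y_r=0$ otherwise. Then $\Psi=\int\psi\,d\xi$, where $\psi$ is obtained from $\Psi$ by replacing each bracket $[r,r',r'']$ with the indicator of $y_r=y_{r''}\ne y_{r'}$.

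The integer $\psi$ can be negative only if $y_s=1$ and $y_{s'}=0$. In that case the first sum equals $\sum_iy_{g_i}$, and the second equals $\sum_i(1-y_{h_i})$. If all $y_{h_i}=1$, the third sum counts the edges with $y_{g_i}=y_{g_j}=0$. Consequently, $\psi<0$ exactly when

$$y_s=1,\quad y_{s'}=0,\quad y_{h_1}=\dots=y_{h_k}=1,\quad\{i:y_{g_i}=1\}\text{ is a vertex cover of size less than }\ell.\tag{11}$$

If $G$ has no such cover, then $\Psi\ge0$ on $\Pi$, and $p$ is globally optimal.

If $G$ has such a cover, the splitting property gives a layout in $N$ for which (11) holds along the whole length of $z$. On the rest of the row, which has length $n-1$, we have $\psi\le k+\ell(k+k^2)\le3n^3$. This layout therefore has

$$\Psi\le-3n^4+3n^3(n-1)<0.$$

By (3), $2\Psi$ is an SRFLP objective with small data, up to a constant. Running the algorithm for $\ell=1,\dots,k$ determines the minimum size of a vertex cover, and hence $\alpha(G)$. The resulting circuit has size $T(n)^{O(1)}$, so $k=O(\log T(n))$. □

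Combining Theorem 5 with (10) gives the following statement.

**Corollary 1.** *Assume ETH. If local optimality with respect to a neighborhood can be tested in time $T(n)\ge n^2$ on the instances of Theorem 5(ii), then each $N(p)$ has at most $(O(\log T(n)))^n$ layouts, and these layouts have at most $n^{O(\log T(n))}$ different prefix sets.*

Under ETH, then, the cut representation (2) is universal up to quasi-polynomial overhead. Whatever method explores a neighborhood in polynomial time for arbitrary lengths, a shortest path through $n^{O(\log n)}$ tabulated states returns a layout that is at least as good.

## 7. Conclusions

For neighborhoods that do not depend on the numerical data, and under the non-uniform ETH, we have determined the trade-off between size and exploration time in single row facility layout. Time $T$, for $n^2\le T\le2^n$, covers $(\Theta(\log T))^n$ layouts, and reordering short blocks attains this order. Linear programming formulations obey the corresponding limit unconditionally. In particular, factorial neighborhoods such as those known for the traveling salesman problem have no polynomially searchable counterpart here unless $\mathrm{NP}\subseteq\mathrm{P/poly}$.

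The results are asymptotic, and we have not tried to optimize the constants. They measure the number of layouts covered, not the quality of the local optima. They also leave room for neighborhoods constructed from the flows, and for inexact exploration. Under ETH, an exact polynomial-time method can exceed $(O(\log n))^n$ layouts only by letting its neighborhood depend on the data.

Two questions remain open. The first is whether Corollary 1 holds when all lengths are equal. The second is whether its bound on the number of prefix sets can be improved from $n^{O(\log T)}$ to $T^{O(1)}$.

## Appendix A. Proof of Proposition 3

Put $R=2^j$ and $m=\kappa R$. For every integer $0\le h\le m$,

$$\sum_{0\le s\le\kappa}\binom hs\le R^\kappa\Bigl(1+\frac1R\Bigr)^h\le(eR)^\kappa.\tag{12}$$

We also use the following observation. A nonempty subset $H'$ of a fragment family $H$ is again a fragment family, and $t(H')\le t(H)$. Since $\kappa\ge1$, this gives $\nu(H')\ge\nu(H)\,|H'|/|H|$.

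Let $H^*$ be a fragment family on an interval $I$ with $|I|\le m$. If $|I|\le m/2$, then $\nu(H^*)\le D_{j-1}$, which is within the bound (7). Otherwise $|I|\ge2$. Choose $\theta,\theta+1\in I$ so that each of the two *sides*

$$I_0=\{u\in I:u<\theta\},\qquad I_1=\{v\in I:v>\theta+1\}$$

has at most $m/2$ positions. Let $H^\circ\subseteq H^*$ consist of the members in which positions $\theta$ and $\theta+1$ hold the most frequent pair of facilities $z,z'$. Then

$$\nu(H^*)\le m^2\,\nu(H^\circ).\tag{13}$$

Let $S$ be the set of facilities of $H^\circ$ other than $z$ and $z'$. We bound $\nu(H^\circ)$ in three steps. Throughout, $H$ denotes a nonempty subset of $H^\circ$.

**(i) Families with no balanced facility.** The *pattern* of a member of $H$ is the set of facilities that it places in $I_1$.

Suppose first that all members of $H$ have the same pattern. Their restrictions to the two sides form fragment families $H^0$ and $H^1$, with $|H|\le|H^0||H^1|$ and $t(H)=t(H^0)+t(H^1)$. Hence $\nu(H)\le D_{j-1}^2$.

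Call $r\in S$ *balanced* in $H$ if it lies on each side in at least a fraction $1/(2R)$ of the members. Suppose that no facility is balanced. Then each facility has a side on which it lies in less than this fraction of the members. On average, a member places at most $m/(2R)=\kappa/2$ facilities on their rare side. By Markov's inequality, at least half of the members place at most $\kappa$ facilities there. By (12), these members have at most $(eR)^\kappa$ patterns. Passing to the most frequent of these patterns, we obtain

$$\nu(H)\le B:=2(eR)^\kappa D_{j-1}^2.\tag{14}$$

**(ii) A weighted count of cubes.** A *cube* of dimension $s$ is a set of $s$ triples $(r,u,v)$ with distinct facilities $r\in S$ and with $u\in I_0$, $v\in I_1$. The family $H$ *realizes* the cube if, for each of the $2^s$ ways to choose $u$ or $v$ in every triple, some member of $H$ puts all $s$ facilities in the chosen positions. Define

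$$q=\Bigl\lceil\frac\kappa{4R}\Bigr\rceil,\qquad\Phi(H)=\sum_{C\text{ realized by }H}q^{-2\dim C}.$$

The empty cube is always realized, so $\Phi(H)\ge1$. Also, $\Phi$ is monotone under inclusion.

A cube of dimension at least $k$ realized by $H^\circ$ would give, together with $z$ and $z'$, an unanchored $k$-switch in $N$. There is none, so every realized cube has dimension less than $k\le\kappa$. Since $m/(2q)\le2R^2$, (12) yields

$$\Phi(H^\circ)\le\sum_{s<k}\binom{|S|}s\Bigl(\frac m{2q}\Bigr)^{2s}\le(eR)^\kappa(2R^2)^{2\kappa}=(4eR^5)^\kappa.\tag{15}$$

**(iii) Large weight forces many cubes.** We show by induction on $|H|$ that

$$\nu(H)\le B\,(2R^2)^{\log\Phi(H)}.\tag{16}$$

If no facility is balanced in $H$, this follows from (14) and $\Phi(H)\ge1$. This case includes $|H|=1$.

Otherwise, let $r$ be balanced, and let $H_u$ be the set of members of $H$ that put $r$ in position $u$. The facility $r$ is mobile in $H$ but not in $H_u$. Thus every nonempty $H_u$ is a proper subset of $H$ and satisfies

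$$\nu(H_u)\ge\kappa\,\frac{|H_u|}{|H|}\,\nu(H).\tag{17}$$

If $|H_u|\ge|H|/\kappa$ for some $u$, then $\nu(H)\le\nu(H_u)$. In this case (16) follows from the induction hypothesis and the monotonicity of $\Phi$.

Assume therefore that $|H_u|<|H|/\kappa$ for all $u$. Call $u$ *frequent* if $|H_u|\ge|H|/(2Rm)$. The positions on one side that are not frequent account for at most a fraction $1/(4R)$ of $H$. Since $r$ is balanced, the frequent positions on each side account for at least a fraction $1/(4R)$. Each of them accounts for less than $1/\kappa$, so each side has at least $q$ frequent positions.

Choose sets $U_0\subseteq I_0$ and $U_1\subseteq I_1$ of exactly $q$ frequent positions each. By (17),

$$\nu(H)\le2R^2\,\nu(H_u)\qquad\text{for all }u\in U_0\cup U_1.\tag{18}$$

We claim that

$$\Phi(H)\ge\frac1q\sum_{u\in U_0\cup U_1}\Phi(H_u).\tag{19}$$

Let $C$ be a cube realized by at least one family on the right-hand side. It does not involve $r$, since $r$ is not mobile in that family. Suppose that $C$ is realized by $\beta_0q$ of the families $H_u$, $u\in U_0$, and by $\beta_1q$ of the families $H_v$, $v\in U_1$. Its contribution to the right-hand side of (19) is $(\beta_0+\beta_1)q^{-2\dim C}$.

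The family $H$ realizes $C$. It also realizes the $\beta_0\beta_1q^2$ cubes $C\cup\{(r,u,v)\}$ for which both $H_u$ and $H_v$ realize $C$. Together these cubes contribute $(1+\beta_0\beta_1)q^{-2\dim C}$ to $\Phi(H)$. Different choices of $C$ give disjoint collections of cubes. Moreover, $1+\beta_0\beta_1\ge\beta_0+\beta_1$ because $\beta_0,\beta_1\in[0,1]$. This proves (19).

The sum in (19) has $2q$ terms, so some $u\in U_0\cup U_1$ has $\Phi(H_u)\le\Phi(H)/2$. For this $u$, (18) and the induction hypothesis give

$$\nu(H)\le2R^2\cdot B\,(2R^2)^{\log\Phi(H)-1}=B\,(2R^2)^{\log\Phi(H)}.$$

This completes the proof of (16).

Finally, combine (13)–(16) and use $\log R=j$:

$$\log\nu(H^*)\le2\log D_{j-1}+(2\log m+1)+\kappa(j+2)+\kappa(2j+1)(5j+4).$$

For $\kappa\ge1$ we have $2\log m+1=2j+2\log\kappa+1\le\kappa(2j+2)$. The last three terms therefore sum to at most $\kappa(10j^2+16j+8)$, which proves (7). □
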